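# Three Averages Suffice: A Short Convergence Proof for Factored Distributionally Robust Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Mu, Chandak, Hashimoto and Brunskill [2022] showed that their Factored-DRO estimators for contextual bandits converge at rate $O(\sqrt{\log(n)/n})$, for both policy evaluation and policy learning. Their proof uses a uniform convergence theorem to control an empirical dual objective over an interval of dual variables. We give a short proof in which uniform convergence plays no part. Jensen's inequality bounds the empirical objective by its tangent line at the population optimum, and this reduces the problem to Hoeffding's inequality for three fixed averages per context-action pair. The proof needs no information about the empirical optimizer and no lower bound on the reward density. It recovers the original problem-dependent constant and removes the factor $\sqrt{\log n}$.

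## 1 Introduction

A policy learned from logged bandit data may be used in an environment where both the population and its responses have changed. The Factored-DRO objective of Mu et al. [2022] guards against these changes with separate Kullback-Leibler (KL) balls for contexts and rewards. Their main guarantee (their Theorems 2 and 3) says that, with probability at least $1-\delta$, the errors of robust policy evaluation and learning are

$$
\mathcal O\left(c\sqrt{\frac{\log(n)\log(2K/\delta)}{n}}\right),
\qquad
c=\frac{32R_{\max}^3\,e^{R_{\max}/\underline\alpha_c}}{\delta_c^2\,\underline\alpha_c^2\,\underline p},
\tag{1}
$$

once $n\ge 2\log(2K/\delta)/\underline p^2$. Here $K$ is the number of context-action pairs and $\underline p$ is the smallest probability of a pair. Rewards lie in $[0,R_{\max}]$, the reward balls have radius $\delta_c$, and $\underline\alpha_c$ is a lower bound on the optimal dual variables.

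The difficulty is that the estimator optimizes over a dual variable $\alpha$, so it is evaluated at a point that depends on the data. The usual remedy is to prove concentration for all $\alpha$ in an interval. One must then also show, or assume, that the empirical optimizer lies in that interval. Both steps can be avoided. At the *population* optimizer, the value of the empirical objective bounds the estimator from below, and the tangent line bounds it from above. We make three contributions:

I. We prove (1) from one deterministic lemma and Hoeffding's inequality. The complete argument is in Appendix B.3.

II. We obtain an explicit bound with the same constant $c$, without the factor $\sqrt{\log n}$ and without the positive-density assumption on rewards.

III. We show that the optimization defining the estimator can be unbounded at sample sizes allowed by (1), and we account for this case.

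## 2 Related Works

Finite-sample analyses of KL-robust values commonly control the dual objective uniformly in $\alpha$ [Kallus et al., 2022, Xu et al., 2023]. Mu et al. [2022] do so with a theorem of Shalev-Shwartz et al. [2009]. Other analyses rely on a lower bound on the density or on the probability masses [Si et al., 2020, Shi and Chi, 2024, Wang et al., 2026]. That lower bound enters their guarantees, whereas it does not appear in $c$. For optimal-transport uncertainty sets, Luong et al. [2026] obtain uniformity from the Dvoretzky-Kiefer-Wolfowitz inequality.

The rate $n^{-1/2}$ is expected. Shen et al. [2024] suggested that the logarithm in (1) could be removed by following Zhou et al. [2021], and Wang et al. [2025] attain this rate under reward shift with a different estimator. Our contribution is the shorter argument.

The closest work in method is Guigues et al. [2017]. They observed that the optimal value of a convex sample average approximation is controlled by first-order information at a single population optimizer, and we take this idea from them. Their result treats sample means over a compact set, while the KL dual involves the logarithm of a sample mean over an open half-line. We argue directly and do not invoke their result. Two of our three averages are equivalent to the moments in the estimating equations of Kallus et al. [2022]. Mandal [2026] also applies Hoeffding's inequality to the gradient at a population KL dual optimum, in combination with strong concavity and Hessian concentration.

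## 3 Preliminaries

Let $\mathcal X$ and $\mathcal A$ be finite sets of contexts and actions, and let $K=|\mathcal X||\mathcal A|$. The data are $n$ i.i.d. triples with $X_i\sim P_{x_0}$, $A_i\sim\pi_0(\cdot|X_i)$ and $R_i\sim P_{r_0|X_i,A_i}$. As in Mu et al. [2022], $P_{x_0}$ is known and the estimator uses the probabilities $p_0(x,a)=P_{x_0}(x)\pi_0(a|x)$. For radii $\delta_x,\delta_c>0$, the robust value of a policy $\pi$ is

$$
V(\pi)=\inf_{D_{kl}(P\|P_{x_0})<\delta_x}\mathbb E_{X\sim P}\sum_a\pi(a|X)Q_{X,a},
\qquad
Q_{x,a}=\inf_{D_{kl}(P\|P_{r_0|x,a})<\delta_c}\mathbb E_P[R].
\tag{2}
$$

When a pair $(x,a)$ is fixed, we drop it from the notation and write $\mathbb E$ for expectation under $P_{r_0|x,a}$. The dual objective of the pair is

$$
g(\alpha)=-\alpha\log\mathbb E[e^{-R/\alpha}]-\alpha\delta_c,\qquad\alpha>0.
\tag{3}
$$

We keep the following hypotheses of the original theorems.

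**Assumption 1** (Bounded rewards and coverage). *Rewards lie in $[0,R_{\max}]$, and $p_0(x,a)\ge\underline p>0$ for every pair.*

**Assumption 2** (Positive dual optimum). *For every pair, $g$ attains its maximum at some $\alpha^*\ge\underline\alpha_c>0$.*

Assumption 2 concerns only the population objective.

## 4 Convergence of Policy Evaluation and Learning

This section recalls the estimators and states the guarantees. Complete proofs are in Appendix B.

### 4.1 Policy Evaluation

For a table $q\in\mathbb R^{\mathcal X\times\mathcal A}$, define

$$
\Phi_\pi(q)=\sup_{\alpha>0}\left\{-\alpha\log\sum_xP_{x_0}(x)\exp\left(-\frac{\sum_a\pi(a|x)q_{x,a}}{\alpha}\right)-\alpha\delta_x\right\}.
\tag{4}
$$

The estimators come from the standard dual form of (2) [Hu and Hong, 2013, Mu et al., 2022]. We include a proof to keep the paper self-contained.

**Theorem 1** (Strong duality). *For every pair, $Q_{x,a}=\sup_{\alpha>0}g(\alpha)$. For every policy, $V(\pi)=\Phi_\pi(Q)$.*

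#### 4.1.1 First Layer, Reward Shift

For a fixed pair, put

$$
\hat{\mathbb E}[f]=\frac1{np_0(x,a)}\sum_{i=1}^n\mathbb 1\{X_i=x,A_i=a\}f(R_i),
\qquad
\hat g(\alpha)=-\alpha\log\hat{\mathbb E}[e^{-R/\alpha}]-\alpha\delta_c.
\tag{5}
$$

The estimator of Mu et al. is $\hat Q_{x,a}=\sup_{\alpha>0}\hat g(\alpha)$.

**Note about unbounded duals:** The normalization in (5) is the expected count, so $\hat{\mathbb E}[1]$ need not equal $1$. If the pair has been observed, boundedness of the rewards gives

$$
0\le\hat g(\alpha)+\alpha\big(\delta_c+\log\hat{\mathbb E}[1]\big)\le R_{\max}.
\tag{6}
$$

Thus $\sup\hat g\in[0,R_{\max}]$ when $\hat{\mathbb E}[1]\ge e^{-\delta_c}$, and $\sup\hat g=+\infty$ otherwise. In the second case the original definition gives no finite estimate, and we let $\hat Q_{x,a}$ be any default value in $[0,R_{\max}]$.

Appendix A.1 shows that some convention is necessary if (1) is read non-asymptotically. Appendix A.2 proves (1) under the other natural convention, which restricts $\alpha$ to the interval used in the original proof. For large $n$ no convention is needed, by the last sentence of Theorem 2.

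#### 4.1.2 Second Layer, Context Shift

The estimated policy value is $\hat V(\pi)=\Phi_\pi(\hat Q)$.

**Theorem 2** (Convergence of policy evaluation). *Let Assumptions 1 and 2 hold, let $n\ge1$ and $\delta\in(0,1)$, and let $c$ be as in (1). With probability at least $1-\delta$, simultaneously for all policies $\pi$,*

$$
|\hat V(\pi)-V(\pi)|\le\varepsilon_n:=c\sqrt{\frac{\log(6K/\delta)}{32n}}.
\tag{7}
$$

*If $\varepsilon_n\le R_{\max}$, then on the same event no default value is used.*

*Proof sketch:* Two averages determine the tangent to $\hat g$ at $\alpha^*$. When they are close to their means, the tangent is nearly horizontal at height $Q_{x,a}$. A third average, $\hat{\mathbb E}[1]$, handles large $\alpha$ through (6). The map $\Phi_\pi$ does not increase errors.

### 4.2 Policy Learning

Let $\Pi$ be any policy class and let $\hat\pi$ maximize $\hat V$ over $\Pi$. Put $V^*=\sup_{\pi\in\Pi}V(\pi)$ and $\Pi_\epsilon^*=\{\pi\in\Pi:V(\pi)\ge V^*-\epsilon\}$.

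**Theorem 3** (Convergence of policy learning). *Under the hypotheses of Theorem 2, with probability at least $1-\delta$,*

$$
|\hat V(\hat\pi)-V^*|\le\varepsilon_n
\qquad\text{and}\qquad
0\le V^*-V(\hat\pi)\le2\varepsilon_n.
\tag{8}
$$

*Consequently, for every $\epsilon>0$,*

$$
\mathbb P(\hat\pi\in\Pi^*_\epsilon)\ge1-6K\exp(-8n\epsilon^2/c^2).
\tag{9}
$$

### 4.3 Discussion

**Recovering the original statements.** The sample-size condition attached to (1) forces $n\ge2$. Since $\log(6K/\delta)\le3\log(2K/\delta)$ and $3/8<\log 2$,

$$
2\varepsilon_n\le c\sqrt{\frac{\log(n)\log(2K/\delta)}{n}}.
$$

So (7) and (8) give (1) with implied constant $1$. Mu et al. use $\hat V^*$ for $V(\hat\pi)$ in their main text and for the empirical optimal value in their appendix, and (8) covers both. Since $8\ge1/\log n$, (9) also gives their failure probability $\mathcal O\big(2K\exp(-n\epsilon^2/(c^2\log n))\big)$.

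**What has been removed.** Table 1 compares the two arguments. The treatment of the context layer is the same in substance.

| Step | Mu et al. [2022] | This paper |
|---|---|---|
| Concentration | Uniform convergence theorem, plus Hoeffding for the counts | Hoeffding for three averages |
| Dependence on $\alpha$ | Lipschitz bound for $e^{-R/\alpha}$ on an interval | One tangent line |
| Taking logarithms | Uniform lower bounds on two exponential moments | Logarithms of two numbers near $1$ |
| Upper bound on $\alpha^*$ | Lemma of Si et al. [2020] | One line, (12) |
| Empirical optimizer | Must lie in the interval | Never appears |

Table 1: Ingredients used for the reward layer.

## 5 Conclusion

The Factored-DRO convergence theorems follow from the concentration of three fixed averages per context-action pair. Jensen's inequality turns these averages into a two-sided bound on each robust reward, and the bound passes unchanged to every policy. The resulting guarantee has the original constant and no $\log n$ factor.

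## References

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

V. Guigues, A. Juditsky, and A. Nemirovski. Non-asymptotic confidence bounds for the optimal value of a stochastic program. *Optimization Methods and Software*, 2017. arXiv:1601.07592.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Z. Hu and L. J. Hong. Kullback-Leibler divergence constrained distributionally robust optimization. *Optimization Online*, 2013.

N. Kallus, X. Mao, K. Wang, and Z. Zhou. Doubly robust distributionally robust off-policy evaluation and learning. *ICML*, 2022. arXiv:2202.09667.

K. Luong, T. Nguyen, H. Ta, T. Q. Dam, and H. T. Tran. Minimax optimality for factored optimal-transport distributionally-robust policy learning in contextual bandits. arXiv:2611.38654, 2026.

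D. Mandal. Distributionally-robust policy learning with observational data. arXiv:2610.25591, 2026.

T. Mu, Y. Chandak, T. Hashimoto, and E. Brunskill. Factored DRO: Factored distributionally robust policies for contextual bandits. *NeurIPS*, 2022.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

Y. Shen, P. Xu, and M. M. Zavlanos. Wasserstein distributionally robust policy evaluation and learning for contextual bandits. *TMLR*, 2024. arXiv:2309.08748.

L. Shi and Y. Chi. Distributionally robust model-based offline reinforcement learning with near-optimal sample complexity. *JMLR*, 25, 2024.

N. Si, F. Zhang, Z. Zhou, and J. Blanchet. Distributionally robust batch contextual bandits. arXiv:2006.05630, 2020.

J. Wang, Z. Ren, R. Zhan, and Z. Zhou. Distributionally robust policy learning under concept drifts. *ICML*, 2025. arXiv:2412.14297.

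Y. Wang, Z. Deng, N. D. Bastian, and S. Zou. Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592, 2026.

Z. Xu, K. Panaganti, and D. Kalathil. Improved sample complexity bounds for distributionally robust reinforcement learning. *AISTATS*, 2023. arXiv:2303.02783.

Z. Zhou, Z. Zhou, Q. Bai, L. Qiu, J. Blanchet, and P. Glynn. Finite-sample regret bound for distributionally robust offline tabular reinforcement learning. *AISTATS*, 2021.

## A Additional Discussion

Nothing in this appendix is used to prove Theorems 1–3.

### A.1 Why the Unbounded Case Needs a Convention

Take one context, two equally likely actions, and Bernoulli$(1/2)$ rewards. Let $n\ge 8\log(4/\delta)$ be odd, so that the sample-size condition of (1) holds, and set $\delta_c=1/n<\log2$. Then

$$g(\alpha)=\alpha(\log2-\delta_c)-\alpha\log(1+e^{-1/\alpha}).$$

This function tends to $0$ as $\alpha\downarrow0$, is positive for small $\alpha$, and tends to $-\infty$ as $\alpha\to\infty$. Hence Assumption 2 holds.

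In every dataset, some action occurs at most $(n-1)/2$ times. For that action $\hat{\mathbb E}[1]\le1-1/n<e^{-\delta_c}$, so $\sup\hat g=+\infty$. Without a convention, the estimated value of the uniform policy would be infinite with probability one.

### A.2 Restricting the Dual Variable

The original proof works on the interval $I=[\underline\alpha_c/2,\,2R_{\max}/\delta_c]$. Suppose that $\hat Q_{x,a}$ is defined as $\sup_I\hat g$, with no default value, and that $n\ge2\log(2K/\delta)/\underline p^2$. Then (7) and (8) hold with $2\varepsilon_n$ in place of $\varepsilon_n$, which again gives (1).

To see this, use the normalization $R_{\max}=1$ and the notation of Appendix B.3. By (12), $\alpha^*\in I$. If $\varepsilon_n\le1$, the proof applies unchanged, because Lemma 2 bounds the supremum over any set containing $\alpha^*$.

If $\varepsilon_n>1$, apply Lemma 1 to the counts alone. With probability at least $1-\delta$, every pair satisfies

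$$|\hat{\mathbb E}[1]-1|\le\frac1{\underline p}\sqrt{\frac{\log(2K/\delta)}{2n}}\le\min\{1/2,\,t\},$$

with $t$ as in (14). Then (6) and $0\le g(\alpha)+\alpha\delta_c\le1$ give $|\hat g-g|\le1+4t/\delta_c\le2\varepsilon_n$ on $I$. Thus $|\hat Q_{x,a}-Q_{x,a}|\le2\varepsilon_n$, and the rest of the proof is the same.

### A.3 Sharper Dependence on the Parameters

Again take $R_{\max}=1$, and let $B=e^{1/\underline\alpha_c}/\underline p$. The summands in the proof of Theorem 2 lie in intervals of length $B$. They also have variance at most $B$, because $\mathbb E[w^2]\le e^u$. For such variables, Bernstein's inequality [Boucheron et al., 2013, Chapter 2] bounds the probability that the average deviates from its mean by more than $t$ by $2\exp(-nt^2/(2B+2Bt/3))$.

Lemma 2 is only used with $t\le1/8$, so we may take $t=\sqrt{3B\log(6K/\delta)/n}$. In the original units, (7) and (8) then hold with $\varepsilon_n$ replaced by

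$$
\frac{8R_{\max}^3}{\delta_c^2\underline\alpha_c^2}\sqrt{\frac{3e^{R_{\max}/\underline\alpha_c}\log(6K/\delta)}{n\underline p}}.
$$

## B Proofs

Dividing rewards and dual variables by $R_{\max}$ divides $Q,\hat Q,V,\hat V$ and $c$ by $R_{\max}$. We therefore assume $R_{\max}=1$.

### B.1 A Result From Prior Work

**Lemma 1** (Hoeffding [1963]). *If $Z_1,\dots,Z_n$ are i.i.d. and take values in an interval of length $B$, then for $t>0$,*

$$\mathbb P\left(\Big|\frac1n\sum_iZ_i-\mathbb E[Z_1]\Big|>t\right)\le2e^{-2nt^2/B^2}.$$

### B.2 Proof of Theorem 1

This is the classical exponential tilting argument. Let $Y$ be a bounded random variable under $P$, let $\rho>0$, and put $h(\alpha)=-\alpha\log\mathbb E_P[e^{-Y/\alpha}]-\alpha\rho$. Let $P_\alpha$ have density proportional to $e^{-Y/\alpha}$ with respect to $P$. For any $P'$ with $D_{kl}(P'\|P)<\rho$, expanding $D_{kl}(P'\|P_\alpha)$ gives

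$$
\mathbb E_{P'}[Y]=h(\alpha)+\alpha\big(\rho-D_{kl}(P'\|P)\big)+\alpha D_{kl}(P'\|P_\alpha)\ge h(\alpha).
\tag{10}
$$

The function $k(\alpha)=D_{kl}(P_\alpha\|P)$ is continuous and tends to $0$ at infinity. Let $(\alpha_0,\infty)$ be the largest half-line on which $k<\rho$. Either $\alpha_0=0$ or $k(\alpha_0)=\rho$. In both cases, the gap in (10) at $P'=P_\alpha$, which is $\alpha(\rho-k(\alpha))$, tends to $0$ as $\alpha\downarrow\alpha_0$. Hence $\inf_{P'}\mathbb E_{P'}[Y]=\sup_\alpha h(\alpha)$. Apply this to each infimum in (2). $\square$

### B.3 Proofs of Theorems 2 and 3

Fix a pair and write $Q=Q_{x,a}\in[0,1]$. Put

$$u=1/\alpha^*,\qquad w=\frac{e^{-uR}}{\mathbb E[e^{-uR}]}\in[e^{-u},e^u].$$

We have $g(\alpha^*)=Q$, and differentiating (3) gives $0=g'(\alpha^*)=u(Q-\mathbb E[wR])$. Therefore

$$
w=e^{\delta_c-u(R-Q)},\qquad\mathbb E[w]=1,\qquad\mathbb E[w(R-Q)]=0.
\tag{11}
$$

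Since $\mathbb E[\log w]\le\log\mathbb E[w]=0$, it follows that

$$
\delta_c\le u(\mathbb E[R]-Q)=u\,\mathbb E[(1-w)R]\le u(1-e^{-u})\le\min\{u,u^2\}.
\tag{12}
$$

**Lemma 2** (Three averages suffice). *Suppose that $|\hat{\mathbb E}[f]-\mathbb E[f]|\le t$ for each $f\in\{1,\ w,\ w(R-Q)\}$, and that $\eta:=8u^2t/\delta_c^2\le1$. Then*

$$Q-\eta\le\hat g(\alpha^*)\le\sup_{\alpha>0}\hat g(\alpha)\le Q+\eta.$$

*Proof.* By (12) and $\eta\le1$, we have $t\le\min\{1,\delta_c\}/8$. Put $z=\hat{\mathbb E}[w]$ and $b=\hat{\mathbb E}[w(R-Q)]/z$. By (11), each of $|\log z|$, $|b|$ and $|\log\hat{\mathbb E}[1]|$ is at most $2t$.

Use the formula for $w$ in (11), and then Jensen's inequality for the probability measure $f\mapsto\hat{\mathbb E}[wf]/z$. For every $\alpha>0$,

$$
\hat g(\alpha)-Q=-\alpha\log\hat{\mathbb E}\big[w\,e^{(u-1/\alpha)(R-Q)}\big]\le-\alpha\log z+(1-u\alpha)b,
\tag{13}
$$

with equality at $\alpha=\alpha^*$.

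First let $\alpha\le2/\delta_c$. By (12), this range contains $\alpha^*$, and $|1-u\alpha|\le2u/\delta_c$ on it. The right side of (13) thus has absolute value at most $4t/\delta_c+4tu/\delta_c$, which is at most $\eta$ by (12) again. This proves the lower bound, and the upper bound on this range.

For $\alpha>2/\delta_c$, (6) gives $\hat g(\alpha)\le1-\alpha(\delta_c-2t)<0\le Q$. $\square$

*Proof of Theorem 2.* We first show that $\max_{x,a}|\hat Q_{x,a}-Q_{x,a}|\le\varepsilon_n$ with probability at least $1-\delta$. Both tables have entries in $[0,1]$, so we may assume $\varepsilon_n\le1$.

Each function $f$ in Lemma 2 is independent of the data. It takes values in an interval of length $e^u$ containing $0$, namely $[0,e^u]$ or $[-Qe^u,(1-Q)e^u]$. By (5), $\hat{\mathbb E}[f]$ is therefore an average of $n$ i.i.d. variables with mean $\mathbb E[f]$, lying in an interval of length $e^{1/\underline\alpha_c}/\underline p$. Apply Lemma 1 and a union bound to these $3K$ averages. With probability at least $1-\delta$, all of them are within

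$$
t=\frac{e^{1/\underline\alpha_c}}{\underline p}\sqrt{\frac{\log(6K/\delta)}{2n}}
\tag{14}
$$

of their means. For every pair, $\eta\le8t/(\delta_c\underline\alpha_c)^2=\varepsilon_n\le1$. By Lemma 2, each $\sup\hat g$ is finite and within $\varepsilon_n$ of $Q_{x,a}$, as required.

By (4), $\Phi_\pi$ is nondecreasing in each entry of $q$, and $\Phi_\pi(q+s)=\Phi_\pi(q)+s$ for every constant $s$. Applying $\Phi_\pi$ to the entrywise inequalities $Q-\varepsilon_n\le\hat Q\le Q+\varepsilon_n$ gives (7) for all $\pi$. $\square$

*Proof of Theorem 3.* On the event of Theorem 2, taking suprema over $\Pi$ gives $|\hat V(\hat\pi)-V^*|\le\varepsilon_n$. Hence $V^*\ge V(\hat\pi)\ge\hat V(\hat\pi)-\varepsilon_n\ge V^*-2\varepsilon_n$, which proves (8).

For (9), take $\delta=6K\exp(-8n\epsilon^2/c^2)$. If $\delta\ge1$ there is nothing to prove. Otherwise (8) applies with $2\varepsilon_n=\epsilon$. $\square$
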